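\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\ov}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Five Approval-Based Committee Rules\\ That Are P-Complete on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons, Hassan, and Hemaspaandra proved that seven polynomial-time approval-based committee rules are P-hard, and asked which of them can be parallelized under domain restrictions. We answer this question for single-peaked and for single-crossing votes. Five rules stay P-complete even when voters and candidates are points on a line and all voters have the same approval radius. They are sequential PAV, reverse sequential PAV, sequential Phragm\'en, the Method of Equal Shares, and Greedy Monroe (with its order on the voters given in the input). Such elections are both single-peaked and single-crossing. The other two rules, sequential and reverse sequential Chamberlin-Courant, can be parallelized on each of the two domains, but are P-complete when the line is replaced by the plane.
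\end{abstract}

\section{Introduction and Related Work}

An approval-based committee (ABC) rule chooses $k$ candidates from the approval votes of an electorate (see Lackner and Skowron~\cite{LS23}). Many of the rules that run in polynomial time add or remove one candidate per round. For large elections one would like to replace this long sequence of rounds by a fast parallel computation.

Fitzsimmons, Hassan, and Hemaspaandra~\cite{FHH25} showed that this is impossible in general, unless $\mathrm{P}=\mathrm{NC}$. Their main theorem says that computing the winning committee is P-hard for seq-CC, seq-PAV, rev-seq-CC, rev-seq-PAV, seq-Phragm\'en, Greedy Monroe, and the Method of Equal Shares (MES). They also showed that structure can help a great deal: the NP-hard Chamberlin-Courant rule is parallelizable for single-peaked and for single-crossing votes. They left open which of the sequential rules benefit from domain restrictions.

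There is reason to expect that they would. PAV and the other concave Thiele rules can be computed exactly in polynomial time for single-peaked votes~\cite{Pet18}, and this was recently extended to single-crossing votes~\cite{ALSV26,MS26}. Moreover, the reductions of~\cite{FHH25} turn the edges of a graph into votes, and such votes are single-peaked only if the graph is a disjoint union of paths. NP-hardness is known for several ABC rules in the Euclidean plane~\cite{GBSF21}. We know of no earlier P-hardness result for the seven rules on a one-dimensional domain.

We prove the following results.

\medskip\noindent
\textbf{Hardness on a line and in the plane.}
Call an election \emph{$d$-Euclidean} if voters and candidates can be placed in $\mathbb{R}^d$ so that each voter approves exactly the candidates within one common radius.

\begin{theorem}\label{thm:main}
Deciding whether a given candidate is in the winning committee is P-complete
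\begin{enumerate}
\item[(a)] on 1-Euclidean elections for seq-PAV, rev-seq-PAV, seq-Phragm\'en, MES (its first phase alone, or completed by seq-Phragm\'en), and Greedy Monroe (with the order on the voters given in the input);
\item[(b)] on 2-Euclidean elections for seq-CC and rev-seq-CC.
\end{enumerate}
\end{theorem}

This strengthens the main theorem of~\cite{FHH25} for each of its seven rules. The elections in part~(a) are simultaneously single-peaked and single-crossing. Our elections do contain ties between candidates, but the answer never depends on how those ties are broken. We treat the two PAV rules and MES in Section~\ref{sec:hard}, and the other rules in Appendix~\ref{app:rules}.

\medskip\noindent
\textbf{Parallel algorithms for the other two rules.}
Part~(b) cannot be moved to the line unless $\mathrm{P}=\mathrm{NC}$, as we show in Section~\ref{sec:domain}.

\begin{theorem}\label{thm:easy}
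If the votes are single-peaked or single-crossing, then the seq-CC committee can be computed in logarithmic space, and the rev-seq-CC committee can be computed in FNC.
\end{theorem}

So, assuming $\mathrm{P}\neq\mathrm{NC}$, exactly two of the seven rules are parallelizable on either domain.

We use several known ideas. Like~\cite{FHH25}, we reduce from the lexicographically first maximal independent set problem, and our proof of Theorem~\ref{thm:main}(b) runs their edge construction on a lattice. Crossing two wires by three parity gates is familiar from planar circuits~\cite{Gol77}. The locality argument for rev-seq-CC resembles a known property of byte-pair encoding~\cite{BM23}.

\section{Preliminaries}

\subsection{Approval-Based Committee Elections}

An election has a set $C$ of candidates, a list of $n$ votes, each a subset of $C$, and a committee size $k$. The voters who approve $c$ are its \emph{supporters}, and we write $N(c)$ for this set. Ties between candidates are broken lexicographically. We use the versions of the rules studied in~\cite{FHH25} and define each where it is needed.

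The votes are \emph{single-peaked} if the candidates can be ordered so that each vote is an interval. They are \emph{single-crossing} if the voters can be ordered so that each $N(c)$ is an interval. Such an order is called an \emph{axis}. Elkind and Lackner~\cite{EL15} call these domains candidate interval and voter interval, and they call our 1-Euclidean domain dichotomous uniformly Euclidean. Several voters or candidates may share a location. In a 1-Euclidean election, sorting by location gives both axes.

\subsection{Computational Complexity}

FNC is the class of functions computable in polylogarithmic time with polynomially many processors, and NC is the corresponding class of decision problems. FNC contains every function computable in logarithmic space. A P-hard problem is not in NC unless $\mathrm{P}=\mathrm{NC}$, and is called \emph{inherently sequential}~\cite{GHR95}. All seven rules run in polynomial time~\cite{LS23}, so for Theorem~\ref{thm:main} we only need to prove hardness.

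All reductions are logspace reductions, and they list the voters one by one. Every number they use is polynomially bounded. When we take a parameter ``large,'' a fixed polynomial in the quantities chosen before it suffices.

We start from two standard P-complete problems. The first is the evaluation of a topologically ordered circuit of two-input NOR gates~\cite{GHR95}. The second is due to Cook~\cite{Coo85}.

\begin{problem}[Lexicographically First Maximal Independent Set (LFMIS)]
Given a graph on the vertices $1,\dots,n$, scan the vertices in order and select each one that has no selected neighbor. Decide whether vertex $n$ is selected.
\end{problem}

\section{Inherently Sequential ABC Rules on a Line}\label{sec:hard}

On a line, a voter who approves two candidates also approves everything between them. So we cannot connect candidates freely, and we cannot give each candidate private supporters. We deal with these two obstacles separately. We first show that a greedy process on equal-length intervals is P-hard if each interval has an adjustable priority. We then show how PAV and MES can imitate the priorities.

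\subsection{Greedy Windows}

Consider a row of \emph{cells} $1,\dots,J$, partitioned into \emph{blocks} of $L$ consecutive cells. Cell $i$ has a \emph{density} $a_i\in\{1,40\}$, which is constant on each block. A \emph{window} is a set of $L$ consecutive cells. We are given $m$ windows, and window $c$ has an integer \emph{priority} $b_c$. If cell $i$ lies in $s_i$ of the windows picked so far, the \emph{gain} of $c$ is
\[
g(c)=b_c-\sum_{i\in c}a_is_i .
\]
A \emph{run} repeatedly picks an unpicked window of maximum gain, breaking ties arbitrarily.

\begin{problem}[Greedy Windows]
We are given the data above, a number $h\le m$, and two of the windows, $c^+$ and $c^-$. Numbers are written in unary. We are promised that
\begin{enumerate}
\item[(i)] the windows are distinct, and none of them is a block;
\item[(ii)] some two adjacent cells $i^*,i^*+1$ lie in $c^+$ and $c^-$ and in no other given window;
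\item[(iii)] the set of the first $h$ picks is the same in all runs and contains exactly one of $c^+$ and $c^-$.
\end{enumerate}
Decide whether this set contains $c^+$.
\end{problem}

The reduction stores one bit per vertex, as a choice between two almost identical windows. To compute a new bit, a signal travels along a chain of overlapping windows that passes over all the earlier bits. The signal is the parity of the chain windows that are picked first.

\begin{lemma}\label{lem:gw}
Greedy Windows is P-hard.
\end{lemma}

\begin{proof}
Take an instance of LFMIS. Let $y_v=1$ if vertex $v$ is selected, and $y_v=0$ otherwise. We ignore promise~(i) until the end of the proof.

Let $L=4000n$. The cells are the unit intervals of $[0,(3n+3)L]$. The blocks $[3vL,3vL+L]$, for $1\le v\le n$, have density 40, and all other blocks have density 1. For each $v$ we name six intervals of length $L$. Their left ends, relative to $3vL$, are as follows.
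\[
\begin{array}{cccccc}
X_{4v-3}&X_{4v-2}&X_{4v-1}&X_{4v}&\yes_v&\no_v\\ \midrule
-\frac{7L}{4}&-L&-\frac L2+\frac L{400}&\frac L2-\frac L{400}&-2&0
\end{array}
\]
We call $\yes_v$ and $\no_v$ \emph{twins}. Let $\ov cd$ be the total density of $c\cap d$, so that picking $d$ lowers $g(c)$ by $\ov cd$. The table gives three facts.
\begin{enumerate}
\item[(F1)] We have $L/5\le\ov{X_j}{X_{j+1}}\le L/2$ and $\ov{X_j}{X_j}\le 21L$. Nonconsecutive $X_j$ are disjoint.
\item[(F2)] We have $\ov{\yes_v}{\no_v}\ge 39L$. Each twin of $v$ has overlap between $20L$ and $21L$ with each of $X_{4v-1}$ and $X_{4v}$. The only other positive overlap of a twin with a different interval is $\ov{\yes_v}{X_{4v-2}}=2$.
\item[(F3)] The difference $\ov{\yes_v}{X_j}-\ov{\no_v}{X_j}$ is $2$ for $j\in\{4v-2,4v-1\}$, is $-80$ for $j=4v$, and is $0$ otherwise.
\end{enumerate}

The windows come in \emph{phases} $t=1,\dots,n$. Phase $t$ has its own copies of $X_1,\dots,X_{4t-2}$, called its \emph{chain}, and the twins of $t$. Let $U_t$ consist of the chains of the phases before $t$ and of $\no_1,\dots,\no_{t-1}$. A window $c$ of phase $t$ has priority
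\[
b_c=\sum_{d\in U_t}\ov cd-30Lt-\delta_c .
\]
Here $\delta_c=640t$ for $\yes_t$, and $\delta_c=640t+1$ for $\no_t$. For the copy of $X_j$ we let $\delta_c=160j$, except that $\delta_c=160j-120$ if $j=4v$ and $v$ is a neighbor of $t$.

\begin{claim}
Every run handles the phases in order. In phase $t$ it picks the whole chain and exactly one twin, and that twin is $\yes_t$ if and only if $y_t=1$.
\end{claim}

\begin{proof}
Suppose that the phases before $t$ have gone as claimed. Call $-30Lt-g(c)$ the \emph{delay} of $c$. The run picks a window of least delay, and delays never decrease.

By (F3), the initial delay of a window $c$ of phase $t$ is $\delta_c$, with two corrections for each $v<t$: we add $2y_v$ for $X_{4v-2}$ and $X_{4v-1}$, and we subtract $80y_v$ for $X_{4v}$. So the initial delays in the chain are positive and less than $640t$. Also $640t+2<L/5$. While only windows of phase $t$ are picked, (F1) and (F2) keep the delay of every unpicked chain window below $2L$. The same holds for the twins until one of them is picked. The other twin then has delay at least $39L$.

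No window of another phase can compete. Consider the unpicked twin of a vertex $v<t$. Its gain was at most $-30Lv$ at the start of phase $v$. By (F2), it fell by at least $39L$ in each of the phases $v,\dots,t-1$. So its delay is at least $9L$. Next consider a window $c$ of a phase $u>t$. By (F1) and (F2), each phase contributes at most $22L$ to $\sum_{d\in U_u\setminus U_t}\ov cd$. So the delay of $c$ is at least $8L(u-t)-80>2L$. Hence the next picks are the chain of phase $t$ and one of its twins.

It remains to see which twin is picked. A chain window with a picked neighbor in the chain has delay more than $L/5$, and so it waits until a twin has been picked. The run therefore first scans the chain in order of initial delay, picks every window that has no picked neighbor, and then picks a twin. The scan order is $X_1,X_2,\dots$, except that $X_{4v}$ comes just before $X_{4v-1}$ whenever $v<t$ is a neighbor of $t$ with $y_v=1$.

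If there is no such $v$, the scan picks the odd-numbered windows. It skips $X_{4t-2}$, so $\yes_t$ still has delay $640t$ and is picked. Otherwise let $v$ be the least such vertex. Then $X_{4v}$ is scanned before both of its neighbors, and from there on the scan picks the even-numbered windows. One of them is $X_{4t-2}$. This raises the delay of $\yes_t$ to $640t+2$, so $\no_t$ is picked.
\end{proof}

Let $h=\sum_{t=1}^n(4t-1)$, $c^+=\yes_n$, and $c^-=\no_n$. Promise~(iii) follows from the claim, and promise~(ii) holds in the middle of the last dense block.

To obtain promise~(i), split every cell into $M=200m^2$ cells of the same density, multiply the priorities by $M$, and shift the $r$th window to the right by $r$ new cells, for $r=1,\dots,m$. For any set of picks, each new gain differs from $M$ times the old gain by at most $80m^2<M/2$. The old gains are integers, so every run of the new instance is a run of the old one. Promises (ii) and~(iii) still hold.
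\end{proof}

The next lemma takes the place of private supporters.

\begin{lemma}\label{lem:sums}
Given $\ell\ge1$ and integers $t_0,\dots,t_P$ in unary, one can compute in logarithmic space polynomially bounded integers $z_1,\dots,z_{P+\ell}$ with $z_{p+1}+\dots+z_{p+\ell}=t_p$ for all $p$. If all $t_p$ may be increased by a common constant, the $z_i$ can be taken nonnegative.
\end{lemma}

\begin{proof}
Let $z_1=\dots=z_{\ell-1}=0$, $z_\ell=t_0$, and $z_{p+\ell}=z_p+t_p-t_{p-1}$ for $p\ge1$. For the last statement, add $\max_i|z_i|$ to every $z_i$.
\end{proof}

In the rest of this section, voters sit in cells, and a candidate is a window supported by the voters in its cells. Such an election is 1-Euclidean: put the voters of cell $i$ at the point $i$, put each candidate at the center of its window, and use radius $(L-1)/2$.

\subsection{Proportional Approval Voting}

\begin{definition}[seq-PAV and rev-seq-PAV]
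A voter who approves $s$ members of a committee contributes $1+\frac12+\dots+\frac1s$ to its score. The rule seq-PAV starts with the empty committee and repeatedly adds the candidate that raises the score most. The rule rev-seq-PAV starts with $C$ and repeatedly removes the candidate that lowers the score least. Both stop at size $k$.
\end{definition}

If every voter already approves many committee members, the marginal score is almost a linear function of the number of further members. We create this situation with many copies of each block.

\begin{theorem}
Committee membership is P-hard for seq-PAV and for rev-seq-PAV on 1-Euclidean elections.
\end{theorem}

\begin{proof}
Take an instance of Greedy Windows. Its windows are the \emph{real} candidates, and we ask about $c^+$. Let $t^*$ be an integer, specified below for each rule. By promise~(i) and Lemma~\ref{lem:sums}, there are integers $z_i$ that sum to $b_c$ on each real candidate $c$ and to $t^*$ on each block. Let $B$ be a large multiple of 40.

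For seq-PAV, let $t^*=1+\max_c b_c$. Put $(40/a_i)(B+z_i)$ voters in cell $i$. For each block of density $a$, add $B/a-1$ copies of the block as candidates. Let $k$ be $h$ plus the total number of copies.

We show that the copies are elected first. Suppose that only copies have been elected so far and that some copy remains. If a block of density $a$ has $s$ elected copies, call $a(s+1)$ its level. The level is at most $B$, with equality exactly when no copy of the block remains. So a block of minimum level $\lambda$ has a remaining copy, which would add $40(LB+t^*)/\lambda$ to the score. A real candidate $c$ would add at most $40(LB+b_c)/\lambda$, which is less.

Once all copies are elected, a real candidate $c$ adds
\[
\sum_{i\in c}\frac{40(B+z_i)}{B+a_is_i}
=40L+\frac{40}{B}\sum_{i\in c}\frac{z_i-a_is_i}{1+a_is_i/B}.
\]
For large $B$ the last sum differs from the integer $g(c)$ by less than $1/2$. So the last $h$ rounds follow a run, and $c^+$ is elected exactly for yes-instances.

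For rev-seq-PAV, let $t^*=\min_c b_c-40mL-1$, which is below every possible gain. Let $e_i$ be the number of real candidates that contain cell $i$. Put $(40/a_i)(B+a_ie_i-z_i)$ voters in cell $i$, add $B/a$ copies of each block of density $a$, and let $k=|C|-h$. Suppose that only real candidates have been removed so far, and that $s_i$ of them contain cell $i$. Removing a candidate $c$ lowers the score by
\[
\sum_{i\in c}\frac{40(B+a_ie_i-z_i)}{B+a_i(e_i-s_i)}
=40L-\frac{40}{B}\sum_{i\in c}\frac{z_i-a_is_i}{1+a_i(e_i-s_i)/B}.
\]
For large $B$ the last sum differs from $g(c)$ by less than $1/2$ if $c$ is real, and it is less than $t^*+1/2$ if $c$ is a copy. So the $h$ removals follow a run, and $c^+$ stays exactly for no-instances. This suffices, since P is closed under complement.
\end{proof}

\subsection{Method of Equal Shares}

\begin{definition}[MES]
Each voter $i$ holds a balance $x_i$, initially $k/n$. An unelected candidate $c$ is affordable if its supporters hold at least 1 in total. In that case let $\rho_c$ be the least number with $\sum_{i\in N(c)}\min(x_i,\rho_c)=1$. The first phase repeatedly elects the affordable candidate with the least $\rho_c$, and each supporter pays $\min(x_i,\rho_c)$. It ends when no candidate is affordable.

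In the completion by seq-Phragm\'en, the voters keep their balances and earn money at a common rate. As soon as the supporters of a candidate hold 1 in total, they spend it to elect that candidate. This continues until $k$ candidates are elected.
\end{definition}

Under MES a voter counts fully until her money runs out. We imitate a linear decrease with groups of voters who run out after $0,1,\dots,m$ payments. All voters start with the same balance, so we first use auxiliary candidates to drain the right amount from each group.

\begin{theorem}
Committee membership is P-hard for MES on 1-Euclidean elections, both for the first phase and after completion by seq-Phragm\'en.
\end{theorem}

\begin{proof}
Take an instance of Greedy Windows. We ask about $c^+$. Extend the row to the cells $1-L,\dots,J+L$, and split each cell into $m+3$ \emph{subcells}. The first and last subcells of a cell are \emph{plain}. The others are its \emph{meters}, numbered $0,\dots,m$. Candidates will be windows of $L(m+3)$ subcells. The given windows are the \emph{real} candidates. We rescale money so that a candidate costs $H$ and each voter starts with $\beta$. Both numbers are chosen below.

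\emph{Drains.}
A \emph{drain} is a candidate whose left end lies strictly inside one of the cells $1-L,\dots,J$. List the possible locations of drains from left to right. Each subcell of the cells $1,\dots,J$ lies in $L(m+2)$ consecutive locations. This range slides by one when we move to the next subcell of the same cell, and it stays the same when we cross a cell boundary. So Lemma~\ref{lem:sums} gives a number of drains for each location, and an integer $Q$, such that in the cells $1,\dots,J$:
\begin{itemize}
\item meter $\kappa$ lies in $Q+m+1-\kappa$ drains;
\item the two plain subcells at the boundary between $i^*$ and $i^*+1$ lie in $Q+m$ drains;
\item all other plain subcells lie in $Q$ drains.
\end{itemize}
A subcell outside these cells lies in at most $Q$ drains, since every drain containing it also contains the nearest subcell inside them. Let $\beta=Q+m+\frac32$.

\emph{Light voters.}
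Put $2a_i$ voters in each meter of cell $i$, for $1\le i\le J$. Every candidate contains $2L$ consecutive plain subcells. This range begins with the first subcell of a cell for a real candidate, and with the last subcell of a cell for a drain. So by Lemma~\ref{lem:sums} we can put voters in the plain subcells such that, for some $Z$, each real candidate $c$ has
\[
Z+2b_c-(2m+1)\sum_{i\in c}a_i
\]
plain supporters, and each drain has more plain supporters than any real candidate has supporters. Call the voters placed so far \emph{light}. Let $K$ be an integer that bounds $\beta$, the number of light voters, and the number of candidates so far. Let $H=10K^3$.

\emph{Heavy voters.}
Put $H$ \emph{heavy} voters in the last subcell of every cell $i\equiv i^*\pmod L$. Each candidate has exactly $H$ heavy supporters. Let $n_0$ be the number of light and heavy voters.

\emph{The budget.}
At one distant point, add a party of $G$ voters and $k$ candidates. Here $G$ is large, $n=n_0+G$ is a multiple of $2H$, and $k=\beta n/H$. Each voter then starts with $Hk/n=\beta$, as intended. The party shares no voters with the other candidates, so we can ignore it in the first phase.

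Let the \emph{nominal balance} of a voter be $\beta$ minus the number of elected candidates she approves. Let her \emph{worth} be the point of $[0,1]$ closest to her nominal balance. Let $w(c)$ be the total worth of the light supporters of $c$. Until $c^+$ or $c^-$ is elected, promise~(ii) ensures that every voter in a plain subcell has nominal balance at least $3/2$. Each meter has an even number of voters, so $w(c)$ is then an integer.

\begin{claim}
Until $c^+$ or $c^-$ is elected, all remaining drains and real candidates are affordable, and the next one to be elected maximizes $w(c)$.
\end{claim}

\begin{proof}
Suppose that all earlier values of $\rho$ lie in $[1-K/H,1]$. Then each heavy voter holds at least $3/2$, so every remaining $c$ is affordable with $\rho_c\le1$. Also $\rho_c\ge H/(H+K)\ge1-K/H$, which continues the induction. A voter with nominal balance $\bar x$ thus holds within $K^2/H$ of $\max(0,\bar x)$. It follows that
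\[
H(1-\rho_c)=\sum_{\text{light } i\in N(c)}\min(x_i,\rho_c)
\]
is within $K^3/H=1/10$ of $w(c)$. So minimizing $\rho_c$ maximizes the integer $w(c)$.
\end{proof}

Plain voters have worth 1, so all drains are elected before any real candidate. After that, a voter in meter $\kappa$ of cell $i$ has nominal balance $\kappa+\frac12-s_i$. The meters of cell $i$ therefore have total worth $2a_i(m-s_i+\frac12)$, and a real candidate has $w(c)=Z+2g(c)$. Hence MES follows a run until it elects one of $c^+$ and $c^-$. By promise~(iii), it elects $c^+$ exactly for yes-instances.

These two candidates have the same heavy supporters, whose nominal balance is now $1/2$. So the supporters of the other one hold at most $H/2+2K^2<3H/4$, and it is not elected in the first phase.

When the first phase ends, the party holds less than $H$. So fewer than $(n_0\beta+H)/H$ seats remain. If each voter earns one unit of money per unit of time, the party buys a seat at least every $H/G$ time units. The completion thus ends within time $(n_0\beta+H)/G$. For large $G$, the other $n_0$ voters together earn less than $H/4$ in this time. So the other one of $c^+$ and $c^-$ is not elected in the completion either.
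\end{proof}

\section{Chamberlin-Courant under Domain Restrictions}\label{sec:domain}

We now prove Theorem~\ref{thm:easy}. An axis can be computed in logarithmic space, by the consecutive-ones algorithm of K\"obler et al.~\cite{KKLV11}; this was observed in~\cite{FHH25}. So we assume that an axis is given. In this section $m$ is the number of candidates.

\begin{definition}[seq-CC and rev-seq-CC]
A committee hits a vote if the two intersect. The rules seq-CC and rev-seq-CC are defined like seq-PAV and rev-seq-PAV, with the number of hit votes as the score.
\end{definition}

\begin{theorem}
For single-peaked or single-crossing votes, the seq-CC committee can be computed in logarithmic space.
\end{theorem}

\begin{proof}
Imagine running the rule for $m$ rounds, and let $f(c)$ be the number of new votes that $c$ hits when it is elected. Marginal scores never increase. So the candidates are elected in order of decreasing $f(c)$, with ties in lexicographic order. It therefore suffices to compute $f(c)$ for a given $c$.

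For single-peaked votes, number the candidates along the axis, and regard $0$ and $m+1$ as elected. Suppose that $l$ and $r$ are elected and nothing between them is. The marginal score of a candidate $d\in(l,r)$ is the number of votes that contain $d$ and lie inside $(l,r)$. So $l$ and $r$ determine the candidate $d$ that is elected first in $(l,r)$, as well as $f(d)$. We start from $(0,m+1)$ and repeatedly pass to whichever of $(l,d)$ and $(d,r)$ contains $c$, until $d=c$.

For single-crossing votes, call a maximal interval of unhit votes a \emph{gap}. We claim that every set $N(c)$ always meets at most one gap. Suppose that this holds when $d$ is elected and splits a gap $I$. A set $N(c)$ meeting both parts would strictly contain $N(d)\cap I$ within $I$. Then $c$ would have had a larger marginal score than $d$, which is impossible.

So the next candidate to change a gap $I$ is the lexicographically first $d$ that maximizes $|N(d)\cap I|$, and $f(d)$ is this maximum. We start with the gap of all votes and repeatedly pass to the part of $I\setminus N(d)$ that meets $N(c)$, until $d=c$. If at some point no gap meets $N(c)$, then $f(c)=0$. Both procedures store a constant number of indices.
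\end{proof}

The reverse rule merges intervals instead of splitting them, and it needs a different argument.

\begin{theorem}
For single-peaked or single-crossing votes, the rev-seq-CC committee can be computed in FNC.
\end{theorem}

\begin{proof}
Let $\pi(c)\in\{1,\dots,m\}$ be the place of $c$ in the tie-breaking order. The \emph{key} of a remaining candidate $c$ is $\pi(c)$ plus $m$ times the number of votes that only $c$ hits. The rule removes the candidate of least key. Keys are distinct and never decrease. So we may describe the rule with a clock: at time $t=1,\dots,(n+1)m$, remove the candidate whose current key is $t$, if there is one.

First let the votes be single-peaked. Number the candidates along the axis, and add unapproved candidates $0$ and $m+1$. For $l\le r$, run the clock on the candidates in $(l,r)$ while $l$ and $r$ are kept forever. Let $S(l,r,t)$ be the set of candidates in $(l,r)$ that remain after time $t$. The committee is the set $S(0,m+1,t)$ of size $k$.

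The key of a candidate depends only on its nearest remaining neighbors on the axis. So, by induction on time, if $l'\le r'$ both lie in $S(l,r,t)\cup\{l,r\}$, then $S(l,r,t)\cap(l',r')=S(l',r',t)$.

Suppose that we know all these sets for $r-l\le2^{i-1}$, and let $2^{i-1}<r-l\le2^i$. Let $l'$ and $r'$ be the consecutive elements of $S(l,r,t)\cup\{l,r\}$ with $l'\le\lfloor(l+r)/2\rfloor<r'$. Then
\[
S(l,r,t)=S(l,l',t)\ \cup\ \bigl(\{l',r'\}\setminus\{l,r\}\bigr)\ \cup\ S(r',r,t),
\]
and the sets on the right are known. So the triple $(t,l',r')$ determines the whole state, and hence the triple for time $t+1$. We compute this successor for all triples in parallel. Repeated squaring of the successor map then gives the true triple for every $t$. Doing this for all pairs $l,r$ takes polylogarithmic time and polynomially many processors. There are $O(\log m)$ values of $i$, and for $r-l\le1$ the sets are empty.

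Now let the votes be single-crossing. Delete the empty votes, and call a set of candidates a \emph{cover} if it hits every vote. Let $D$ be the cover that remains after time $m$. Give candidate $c$ the weight $2^{m-\pi(c)}$. We claim that $D$ is the unique lightest cover. Let $D'$ be another cover, and let $c$ be the first candidate in the order $\pi$ on which they differ. If $c\in D\setminus D'$, then all of $D'$ was present at time $\pi(c)$, and so $c$ would have been removed. Hence $c\in D'\setminus D$, and $D'$ is heavier.

Number the voters along the axis, and form a directed graph on $0,\dots,n$. For each $i$ and each candidate $c$ approved by voter $i+1$, add an arc from $i$ to $\max N(c)$ with the weight of $c$. Every path from $0$ to $n$ gives a cover of the same weight, and every cover contains the candidates of such a path. So the weight of $D$ is the distance from $0$ to $n$. Repeated min-plus squaring on $O(m)$-bit numbers computes this distance in FNC, and its binary digits give $D$.

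If $|D|\le k$, the rule removes the first $m-k$ candidates outside $D$ and stops. Otherwise it continues on $D$. Each member of $D$ hits a vote that no other member hits, so none of the intervals $N(c)$ with $c\in D$ contains another. Sorting them by left end therefore also sorts them by right end. In this order the votes restricted to $D$ are single-peaked, and the first part of the proof applies.
\end{proof}

\section{Conclusion and Future Work}

Assuming $\mathrm{P}\ne\mathrm{NC}$, we have determined which of the seven rules of~\cite{FHH25} can be parallelized on single-peaked votes, on single-crossing votes, and on Euclidean elections of each dimension. One-dimensional structure helps the two Chamberlin-Courant rules and none of the other five.

Three questions remain open. Our elections on the line have long votes, and we do not know what happens there when votes have bounded size. Our reduction for Greedy Monroe uses an order on the voters that differs from their order on the line, and the rule may be easier when the two agree. It would also be good to classify all sequential Thiele methods on these domains.

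\appendix

\section{Two P-hard Programming Problems}\label{app:programs}

The remaining reductions simulate programs in which only neighboring variables interact.

\begin{problem}[Register Program]
We are given a row of Boolean registers $r_0,r_1,\dots$ and a sequence of instructions. Each instruction sets some $r_i$ to a constant, to $r_{i-1}$, to $r_{i+1}$, or to $\mathrm{NOR}(r_{i-1},r_{i+1})$. Every register is written before it is read. Decide whether the last register ends up true.
\end{problem}

\begin{lemma}\label{lem:reg}
Register Program is P-hard.
\end{lemma}

\begin{proof}
First set all registers to false. Call $r_0,r_4,r_8,\dots$ \emph{slots}. Suppose that two adjacent slots, say $r_0$ and $r_4$, hold $x$ and $y$. The instructions
\[
r_1:=r_0,\quad r_3:=r_4,\quad r_2:=\mathrm{NOR}(r_1,r_3)
\]
put $\mathrm{NOR}(x,y)$ in $r_2$. If we continue with
\[
r_1:=\mathrm{NOR}(r_0,r_2),\quad r_3:=\mathrm{NOR}(r_2,r_4),\quad r_2:=\mathrm{NOR}(r_1,r_3),
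\]
then $r_2$ holds $x\leftrightarrow y$. By copying, we can overwrite either slot with either result or with the other slot. The three updates $x:=(x\leftrightarrow y)$, $y:=(x\leftrightarrow y)$, $x:=(x\leftrightarrow y)$ swap the two slots.

Given a NOR circuit, use two scratch slots followed by one slot for each input and gate. To read or write a slot, swap it into third place, copy to or from the scratch slots, and undo the swaps. In this way we evaluate the gates in order. Finally we copy the output to the last register.
\end{proof}

\begin{problem}[Balance Program]
We are given variables $\varphi_1,\dots,\varphi_N$, initially 0, and a sequence of instructions of two kinds.
\begin{itemize}
\item $\avg(j)$ replaces both $\varphi_j$ and $\varphi_{j+1}$ by their mean.
\item $\push(j,a,\theta)$, with integers $a>0$ and $\theta$, adds $\sigma a$ to $\varphi_j$ and subtracts it from $\varphi_{j+1}$, where $\sigma$ is the sign of $\varphi_j-\varphi_{j+1}-\theta$.
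\end{itemize}
We are also given a bound $A$ in unary. We are promised that all values and parameters are integers in $[-A,A]$, that $\sigma$ is never 0, and that at the end $\varphi_N=-\varphi_{N-1}\ne0$ and all other variables are 0. Decide whether $\varphi_N>0$ at the end.
\end{problem}

\begin{lemma}\label{lem:bal}
Balance Program is P-hard.
\end{lemma}

\begin{proof}
Let $u_j=\varphi_1+\dots+\varphi_j$, so that $u_0=u_N=0$ throughout. Let $\Delta_j=\varphi_j-\varphi_{j+1}=2u_j-u_{j-1}-u_{j+1}$. Then $\avg(j)$ sets $u_j$ to $(u_{j-1}+u_{j+1})/2$, and $\push(j,a,\theta)$ adds $a\cdot\mathrm{sign}(\Delta_j-\theta)$ to $u_j$. Neither changes any other $u_i$.

We simulate a register program, with its registers stored in $u_1,u_3,\dots,u_{N-1}$. Write true as $1$ and false as $-1$. A register with value $x$ is stored as $\alpha x$, where the \emph{amplitude} $\alpha\ge2$ is even. Between simulated instructions, $u_i=0$ for all even $i$. To write to $u_j$, we first clear it by $\avg(j)$ and then proceed as follows.

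\emph{Constant $x$.} Use $\push(j,2,-x)$, which gives $u_j=2x$.

\emph{Copy from $u_{j-2}=\alpha x$.} The instruction $\push(j-1,1,0)$ gives $u_{j-1}=-x$. Then $\push(j,2,0)$ gives $u_j=2x$, and $\avg(j-1)$ gives $u_{j-1}=(\alpha/2+1)x$. Copying from the right is symmetric.

\emph{NOR of $u_{j-2}=\alpha x$ and $u_{j+2}=\alpha'y$.} The instructions $\avg(j-1)$ and $\avg(j+1)$ give $u_{j-1}=\alpha x/2$ and $u_{j+1}=\alpha'y/2$. Let $\theta=(\alpha+\alpha')/2-1$. Then $\Delta_j=\theta+1$ if $x=y=-1$, and $\Delta_j\le\theta-1$ otherwise. So $\push(j,2,\theta)$ writes the NOR with amplitude 2.

\emph{Cleaning up.} After $u_{j-2}=\alpha x$ has been read, we have $|u_j|=2$ and $u_{j-1}=\gamma x$ for a known $\gamma\in\{\alpha/2,\alpha/2+1\}$. Since $\Delta_{j-2}=(2\alpha-\gamma)x$, the instruction $\push(j-2,6,0)$ gives $u_{j-2}=(\alpha+6)x$. Now $\Delta_{j-1}=(2\gamma-\alpha-6)x-u_j$ has the sign of $-x$. So $\push(j-1,\gamma,0)$ resets $u_{j-1}$ to 0. The right side is cleaned symmetrically.

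The amplitude of a register is 2 plus six times the number of reads since it was last written. It is thus polynomially bounded and computable in logarithmic space. At the end we clear all registers but the last. Then $\varphi_N=-u_{N-1}$ is positive exactly when the last register is false. Since P is closed under complement, Lemma~\ref{lem:reg} completes the proof.
\end{proof}

\section{The Remaining Inherently Sequential Rules}\label{app:rules}

The reductions for seq-Phragm\'en and Greedy Monroe share a layout. There are \emph{sites} $j=1,\dots,N$, one for each variable of a balance program, and \emph{stages} $\tau=1,\dots,T$. Candidates sit at \emph{positions} $(j,\tau)$, and position $(j,\tau)$ is the point $(j-1)T+\tau$. We use three kinds of voters.
\begin{itemize}
\item A \emph{core} voter of site $j$ approves the positions $(j,1),\dots,(j,T)$.
\item A \emph{shared} voter of stage $\tau$, between sites $j$ and $j+1$, approves all positions from $(j,\tau)$ to $(j+1,\tau)$.
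\item A \emph{relay} voter of type $(j,\tau)$, with $\tau<T$, approves all positions from $(j-1,\tau+1)$ to $(j,\tau)$. For $j=1$ this means $(1,1),\dots,(1,\tau)$.
\end{itemize}
Each vote is the set of positions in a closed interval of length $T$, so the election is 1-Euclidean with radius $T/2$. Only the shared voters of stage $\tau$ approve two positions of stage $\tau$.

\begin{lemma}\label{lem:pad}
Let $d_{j,\tau}$ be integers that are nonincreasing in $\tau$. For every large $H$, we can add core and relay voters so that each position $(j,\tau)$ gains exactly $H+d_{j,\tau}$ supporters. The number of relay voters does not depend on $H$.
\end{lemma}

\begin{proof}
Use $h_{j,\tau}=\sum_{i\ge j}(d_{i,\tau}-d_{i,\tau+1})$ relay voters of type $(j,\tau)$, and $H+d_{j,1}-\sum_\tau h_{j,\tau}$ core voters of site $j$. Then $(j,1)$ gains the right number of supporters. From $(j,\tau)$ to $(j,\tau+1)$ the number drops by $h_{j,\tau}-h_{j+1,\tau}=d_{j,\tau}-d_{j,\tau+1}$, where $h_{N+1,\tau}=0$.
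\end{proof}

\subsection{seq-Phragm\'en}

\begin{definition}[seq-Phragm\'en]
Each voter $i$ has a load $y(i)$, initially 0. In each of $k$ steps, the rule elects the unelected candidate $c$ that minimizes
\[
\ell(c)=\Bigl(1+\sum_{i\in N(c)}y(i)\Bigr)\Big/|N(c)|,
\]
and sets the load of each supporter of $c$ to $\ell(c)$.
\end{definition}

By induction on the steps, neither the loads nor the values $\ell(c)$ ever decrease. In our election all sites elect candidates at almost the same pace, and $\varphi_j$ is represented by how far site $j$ is ahead.

\begin{theorem}
Committee membership is P-hard for seq-Phragm\'en on 1-Euclidean elections.
\end{theorem}

\begin{proof}
Take a balance program with $I$ instructions, and multiply $A$ and all parameters $a,\theta$ by $100I$. Every comparison now holds with margin at least $100I$, and $|\varphi_N|\ge100I$ at the end.

Each instruction becomes two stages, as in the table. The number $R$ is chosen below.
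\[
\begin{array}{lcccc}
\toprule
&\text{rounds}&\beta_j&\beta_{j+1}&S\\ \midrule
\push(j,a,\theta),\text{ first stage}&1&-\theta&0&2a\\
\push(j,a,\theta),\text{ second stage}&1&\theta-a&-a&0\\
\avg(j),\text{ first stage}&1&4A&-4A&0\\
\avg(j),\text{ second stage}&R+1&-1&0&1\\ \bottomrule
\end{array}
\]
The stage has $S$ shared voters between sites $j$ and $j+1$, and $\beta_i=0$ for all other sites. A final stage $T$ has one round, no shared voters, and all $\beta_i=0$. Each position holds one candidate for each round of its stage. Let $k$ be 1 plus $N$ times the number of rounds before the final stage. We ask about the candidate at $(N,T)$.

Let $n_\tau=H-100A\tau$. We use Lemma~\ref{lem:pad} to give $(i,\tau)$ exactly $n_\tau+\beta_i$ supporters besides the shared voters of stage $\tau$. The lemma applies because, from one stage to the next, $\beta_i$ changes by at most $8A$ and the number of shared supporters from other stages changes by at most $4A$. Let $K$ bound $200AT$ and the number of voters that are not core voters. It does not depend on $H$. We take $H$ large and write $\approx$ for equality up to $O(K^2/H)$.

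Multiply all loads by $H$, so that the 1 in the definition of $\ell(c)$ becomes $H$. We keep a clock $t$, which starts at 0 and advances by $H/n_\tau$ in each round of stage $\tau$. Between rounds, let $y_i$ be the load of the core voters of site $i$, and let $\psi_i=H(t-y_i)$. Call the state \emph{regular} if each site has elected one candidate of the proper stage for each past round and no others, and every voter who approves an unelected candidate has one of the loads $y_1,\dots,y_N$. The initial state is regular.

\begin{claim}\label{clm:round}
Suppose that the state before a round of stage $\tau$ is regular and that all $|\psi_i|\le6A$. Then the next $N$ steps elect one candidate of stage $\tau$ at each site and lead to a regular state. Of the two sites with shared voters in this stage, the one with larger $\psi_i+\beta_i$ goes first, provided these values differ by at least 1. Its new value is $\psi_i'\approx\psi_i+\beta_i+S$. Every other site has $\psi_i'\approx\psi_i+\beta_i$.
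\end{claim}

\begin{proof}
Call $H(t+H/n_\tau-\ell(c))$ the \emph{lead} of $c$. The rule elects a candidate of largest lead, and this lead becomes the new value $\psi_i'$ of its site. At the start of the round, a candidate of site $i$ with $n_\tau+e$ supporters has lead
\[
\frac{H^2e}{n_\tau(n_\tau+e)}+\frac1{n_\tau+e}\sum_{v\in N(c)}H\bigl(t-y(v)\bigr)\ \approx\ e+\psi_i ,
\]
since $|e|\le K$ and all but $K$ supporters are core voters. A candidate of a later stage has $e\le-94A$, so its lead is below $-80A$ throughout the round. A candidate of stage $\tau$ starts with lead $\approx\psi_i+\beta_i$, plus $S$ if the shared voters of this stage support it.

When a candidate of stage $\tau$ is elected, its supporters end up with loads that are $1+O(K/H)$ higher than at the start of the round. Through the core voters, this lowers all leads at its own site by more than $H/2$. It lowers the lead of the stage-$\tau$ candidates at its partner site by $\approx S$, and it affects no other candidate of stage $\tau$. So every site that has not yet elected in this round has a candidate with lead above $-11A$. This gives the stated order and values.

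Finally, a voter who approves an unelected candidate approves some position of stage $\tau$. So her load was updated in this round, and the new state is regular.
\end{proof}

We show by induction that $|\psi_i-\varphi_i|\le7p$ for all $i$ after $p$ instructions. The values computed below all lie in $[-6A,6A]$, so Claim~\ref{clm:round} applies in every round.

Consider $\push(j,a,\theta)$. The margin $100I$ exceeds the errors, so site $j$ goes first in the first stage exactly when $\varphi_j-\varphi_{j+1}>\theta$. Over the two stages, the site that went first gains $\approx a$ and its partner loses $\approx a$, as required.

Consider $\avg(j)$, and let $d=\psi_j-\psi_{j+1}$. After the first stage and one round of the second stage $\tau$, we have $5A\le d\le11A$. The sum $\psi_j+\psi_{j+1}$ and all other $\psi_i$ have changed by $\approx0$. The remaining $R$ rounds can be computed exactly. Write $\nu=n_\tau$. At every other site, all $\nu$ supporters have equal loads, so $\psi_i$ stays fixed. While $d\ge2$, site $j$ goes first, and the new loads satisfy
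\[
\nu y_j'=H+(\nu-1)y_j+y_{j+1},\qquad(\nu+1)y_{j+1}'=H+\nu y_{j+1}+y_j'.
\]
With $\gamma=(\nu-1)/(\nu+1)$, these equations give
\[
d'=\gamma d,\qquad\psi_j'+\psi_{j+1}'=\psi_j+\psi_{j+1}-(d-d')/\nu .
\]
Let $R$ be the largest integer with $A\gamma^R\ge1$. Then $R\le AH$, and $R$ is computable in logarithmic space because iterated integer multiplication is~\cite{HAB02}. The difference $d$ stays at least 5 and ends below 12. The sum changes by at most $11A/\nu$ in total. So $\psi_j$ and $\psi_{j+1}$ both end within 7 of their mean before the instruction. This completes the induction.

The last seat goes to the first candidate elected in stage $T$. The candidate at $(i,T)$ has lead $\approx\psi_i$, which is within $7I$ of $\varphi_i$. By the promise on the final values, this seat goes to $(N,T)$ if and only if $\varphi_N>0$.
\end{proof}

\subsection{Greedy Monroe}

We only need elections in which $k$ divides $n$.

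\begin{definition}[Greedy Monroe]
The voters are given in a fixed order and are initially unrepresented. The score of a candidate is its number of unrepresented supporters. In each of $k$ steps, the rule elects an unelected candidate of highest score. This candidate then represents its first $n/k$ unrepresented supporters, or all of them if there are fewer.
\end{definition}

A site that represents more shared voters uses up fewer of its own voters, and so it keeps a higher score. This surplus will equal $\varphi_j$.

\begin{theorem}
Committee membership is P-hard for Greedy Monroe on 1-Euclidean elections, when the order on the voters is part of the input.
\end{theorem}

\begin{proof}
Take a balance program. Replace each $\avg(j)$ by two \emph{transfers}: site $j$ gives all of its value to site $j+1$, and then site $j+1$ gives half of its value to site $j$. All values are still integers, and they lie in $[-2A,2A]$. Each push or transfer becomes one stage, and each position holds one candidate. The shared voters and the offsets $\beta_i$ of a stage are as follows, where unspecified offsets are 0.
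\begin{itemize}
\item For $\push(j,a,\theta)$, there are $2a$ shared voters, and $\beta_j=-\theta$.
\item For a transfer, the giving site has offset $5A$. A full transfer has one shared voter for each \emph{label} $v\in\{-2A,\dots,2A-1\}$. A half transfer has one for each even label in this range.
\item A final stage $T$ has two \emph{output} voters, with labels $0$ and $-1$. They approve all of site $N$ and a new candidate $c^*$ at the point $NT+1$. We treat them as the shared voters of a transfer with giving site $N$ and no receiving site.
\end{itemize}
We ask about $c^*$. Let $S$ be the total number of shared voters, and let $q=20(S+A)$. We will arrange that $n/k=q$. Give each site $(T+1)q$ numbered core voters, called its \emph{stock}. Let $U$ be the number of voters so far.

Let $\nu_{i,\tau}$ be half the number of shared voters of site $i$ in the stages before $\tau$. Let $e_{i,\tau}$ be the number of shared voters of stages $\tau,\dots,T$ who approve $(i,\tau)$. Put
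\[
f_{i,\tau}=(T+2-\tau)q+\nu_{i,\tau}+e_{i,\tau},
\]
which lies in $[0,U]$. By Lemma~\ref{lem:pad}, add \emph{padding} voters so that $(i,\tau)$ has $H-10U\tau+\beta_i-f_{i,\tau}$ of them, with $H$ large. Let $k$ be the number of voters now present. At isolated points, add $k$ \emph{fillers} with one supporter each, and one candidate with $k(q-2)$ supporters. Then $n=kq$.

\emph{The order on the voters.}
List the shared voters by stage, and within a transfer by decreasing label. At each of her sites, a shared voter has a \emph{rank}, which is the number of stock voters of that site who precede her. In stage $\tau$ we set the rank to $(\tau-\frac12)q$, with one exception. If the $r$th voter of a transfer has label $v$, her rank at the giving site $i$ is
\[
\tau q-\nu_{i,\tau}-v-r .
\]
This number is within $q/10$ of $\tau q$ and is nondecreasing in $r$. So the ranks at each site are nondecreasing along the list. We realize them by inserting the $p$th stock voter of a site before the first shared voter whose rank there is at least $p$, keeping each stock in order. The remaining stock comes next, and all other voters come last.

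\begin{claim}
The candidates at the positions are elected stage by stage. At the start of stage $\tau$, their represented supporters are the shared voters of the earlier stages and the first $(\tau-1)q-\nu_{i,\tau}-\varphi_i$ stock voters of each site $i$.
\end{claim}

\begin{proof}
This holds for $\tau=1$; assume it for $\tau$. The padding ensures that every candidate of stage $\tau$ beats all candidates of later stages. At the start of the stage, $(i,\tau)$ has score $H-10U\tau+\beta_i+\varphi_i$. So in a push, site $j$ goes before site $j+1$ exactly when $\varphi_j-\varphi_{j+1}>\theta$. In a transfer, the giving site goes first.

The number $\nu_{i,\tau}+\varphi_i$ counts the shared voters that site $i$ represents so far, so it lies in $[0,S]$. Hence the $q$ voters taken by $(i,\tau)$ include no stock voter beyond number $\tau q$, no shared voter of a later stage, and no padding voter. They include all its unrepresented shared supporters of rank $(\tau-\frac12)q$, since these are among its first $q/2+2S$ unrepresented supporters. So the two sites together represent all shared voters of a stage $\tau<T$.

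In a push, the first site takes all $2a$ shared voters, while $\nu$ grows by $a$ at both sites. This matches the instruction. In a transfer, the $r$th shared voter has place
\[
(\tau q-\nu_{i,\tau}-v-r)-\bigl((\tau-1)q-\nu_{i,\tau}-\varphi_i\bigr)+r=q+\varphi_i-v
\]
among the unrepresented supporters of the giving candidate $(i,\tau)$. She is taken exactly when $v\ge\varphi_i$. So the giving site takes $2A-\varphi_i$ of the $4A$ voters of a full transfer, and $A-\varphi_i/2$ of the $2A$ voters of a half transfer. The receiving site takes the rest. This moves $\varphi_i$ or $\varphi_i/2$, as required.
\end{proof}

By the last calculation, stage $T$ takes neither output voter if $\varphi_N>0$, and both if $\varphi_N<0$. So $c^*$ is left with score 2 or 0, respectively. There are $k$ fillers of score 1, and only $NT+1<k$ candidates other than $c^*$ and the fillers. Hence $c^*$ is elected if and only if $\varphi_N>0$.
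\end{proof}

\subsection{seq-CC and rev-seq-CC in the Plane}

LFMIS is known to be P-complete on planar graphs~\cite{Miy89}. We need an explicit drawing on a lattice, which register programs provide.

\begin{theorem}
Committee membership is P-hard for seq-CC and for rev-seq-CC on 2-Euclidean elections.
\end{theorem}

\begin{proof}
Take a register program. We build a graph on $\mathbb{Z}^2$ whose edges have the directions $(1,0)$, $(0,1)$, and $(1,-1)$. The vertex $(4i,4t)$ stands for register $i$ after $t$ instructions. For $t\ge1$, it has the following incoming paths.
\begin{itemize}
\item If instruction $t$ does not write $r_i$, there is a vertical path of four edges from $(4i,4t-4)$.
\item For a copy, there is a horizontal path of four edges from the appropriate vertex $(4i\pm4,4t)$.
\item For a NOR, there are such paths from both sides, each lengthened to five edges. To lengthen a path, replace its edge between $(x,4t)$ and $(x+1,4t)$, where $x\equiv1\pmod4$, by a detour through $(x,4t+1)$.
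\item For the constant false, there is one edge from a new vertex $(4i+1,4t)$. For the constant true, there is no incoming path.
\end{itemize}
Number the vertices $1,\dots,p$ instruction by instruction, in the direction of the paths and with the vertical paths first. In LFMIS, a vertex is selected exactly when none of its predecessors is. So, once register $i$ has been written, $(4i,4t)$ is selected exactly when the register is true. We ask about the final vertex of the last register.

Place a candidate for vertex $(x,y)$ at the point $(2x+y,2y)$, and use radius $6/5$. A voter at a vertex approves only that vertex. A voter at the midpoint of an edge approves exactly its two ends. Put $2p$ voters at the midpoint of each edge, add $p$ filler candidates at isolated points, and let $k=p$.

For seq-CC, add voters at each vertex $v$ until it has $20p-v$ supporters. This is possible since degrees are at most 6. Give each filler $18p$ supporters. Vertex $v$ has marginal score $20p-v\ge19p$ if no neighbor is elected, and less than $18p$ otherwise. So the rule elects the selected vertices and then only fillers.

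For rev-seq-CC, put $v$ voters at vertex $v$, and give each filler $p+1$ supporters. Removing $v$ costs $v\le p$ if no neighbor has been removed, and more than $2p$ otherwise. So the rule removes the selected vertices and then only fillers. Lemma~\ref{lem:reg} and the closure of P under complement finish the proof.
\end{proof}

\end{document}
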